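# Inference from convolutional patterns: the $F$-function formula for long mixing filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kabashima's replica formula describes inference in single-layer networks whose pattern matrix has Haar-distributed singular bases. We prove its Bayes-optimal version for a class of deterministic convolution matrices. The number of input and output channels is fixed, and the filter length $L$ satisfies $1\ll L\ll N$. The frequency response, viewed on the scale $1/L$, must converge to a weakly mixing process that is symmetric under signed permutations of the channels. The formula then gives the mutual information for every centred sub-Gaussian i.i.d. prior and every output channel satisfying mild regularity conditions. No high-temperature, convexity or uniqueness assumption is needed, so first-order transitions are covered. Examples include filters with independent taps and an explicit filter made of Legendre symbols. For bounded filters, and away from phase coexistence, we also show that a TAP-type iteration started from a vanishing fraction of known weights attains the minimum mean square error.

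## 1. Introduction

In perceptron learning and in communication over linear vector channels, an unknown vector $w\in\mathbb R^N$ is mapped to $\Delta=Xw$ by a known pattern matrix $X$. Each component of $\Delta$ is then observed through a channel $Q(y|\Delta)$. Extending the analysis of Gaussian channels in [2], Kabashima [1] predicted that the performance of such a system depends on $X$ only through a function $F$ determined by the spectrum of $X^{\rm T}X$. The derivation uses the replica method and assumes that both singular bases of $X$ are Haar distributed. Patterns that are correlated because they come from a time series, a convolutional layer or a multipath channel do not satisfy this assumption. It is therefore important to know whether the prediction survives without it.

The Bayes-optimal formula is proved for i.i.d. matrices [3], for certain products with a Gaussian factor [4, 5], and for Haar matrices with a Gaussian channel at high temperature [6]. Recent preprints treat spin glasses and the spherical perceptron with Haar disorder at all temperatures [7]. All these proofs rely on the randomness of the matrix.

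For structured matrices, universality is known for message passing and for convex regression [8, 9]. These results do not determine which fixed point describes the posterior when there are several. Universality of the mutual information was conjectured for Fourier sampling in [10], is supported by the experiments in [11], and is posed as an open question in [6]. For convolutions, state evolution is known when the number of channels diverges [12]. Even for one channel with Gaussian noise, the information rate of non-Gaussian inputs is usually bounded or simulated [13].

The purpose of this article is to prove the formula of [1], with general priors and channels and at every noise level, for long convolutions satisfying a deterministic condition. The main observation is that a convolution is already a spatially coupled system. A short block of known weights carries negligible information, but it starts a front that brings message passing to the global minimum of the replica potential. Integrating the resulting performance along the channel parameters gives both bounds on the mutual information.

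Several ingredients come from earlier work. Threshold saturation was discovered for designed random ensembles [14, 15] and was extended to Haar blocks in [16]. Our argument with a shifted profile adapts that of [17]. Coupling was used as a proof technique in [18], and the final integration is an area argument as in [19]. The iteration is the expectation consistent scheme of [20]. What has to be supplied here is a Gaussian limit for cavity fields of a deterministic matrix under weak delocalization, together with an analysis of a front that is no wider than the filter itself.

Section 2 defines the model. Section 3 states and proves the results. Section 4 gives examples, and section 5 is a summary.

## 2. Model definition

The weights are i.i.d., centred and sub-Gaussian, with variance $T_w>0$. Given $w$, the outputs $y_\mu\sim Q(\cdot|\Delta_\mu)$ are independent and take values in a standard Borel space. The generative and recognition models coincide. We assume the following.

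**(C)** For every measurable set $E$, the function $Q(E|\cdot)$ is almost everywhere continuous. For some probability measure $Q_0$, the divergence $D(Q(\cdot|\Delta)\|Q_0)$ is almost everywhere continuous and polynomially bounded in $\Delta$.

This includes $y={\rm sgn}\,\Delta$, noisy or noiseless quantizers with finitely many thresholds, and $y=\varphi(\Delta)+z$ with Gaussian $z$ and piecewise continuous $\varphi$ of polynomial growth.

Fix $n$ input channels and $n'$ output channels, and put $\alpha=n'/n$. For each $L$ in a sequence tending to infinity, let $(K_l)_{l\in\mathbb Z}$ be a deterministic square-summable sequence of real $n'\times n$ matrices. The pattern matrix and the frequency response are
$$
X=(K_{u-u'})_{u,u'=1}^{M},\qquad H(\theta)=\sum_lK_le^{{\rm i}l\theta}.
$$
Thus $N=nM$. We assume $M/L\to\infty$ and the following condition.

**(A)** Let $\theta$ be uniform on the circle. The process $\omega\mapsto H(\theta+\omega/L)$ converges in finite-dimensional distributions to a nonzero, stationary, mean-square continuous process $\mathsf H(\omega)$, and $\mathbb E\|H(\theta)\|_{\rm HS}^2\to\mathbb E\|\mathsf H(0)\|_{\rm HS}^2$. The limit is weakly mixing, and its law is invariant under signed permutations of its rows and of its columns.

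Weak mixing means that the spectral measure of every centred square-integrable functional of the process has no atoms. The only randomness in (A) is the auxiliary frequency $\theta$.

Let $\rho$ be the mean eigenvalue distribution of $\mathsf H(0)^*\mathsf H(0)$. We write $\langle\cdot\rangle$ for averages over $\rho$ and put $\tau=T_w\langle\lambda\rangle/\alpha$. We call the filter *bounded* if $K_l=0$ for $|l|>L$ and $\sup_{L,\theta}\|H(\theta)\|<\infty$.

For bounded filters we also consider the *ring*, which is the circular convolution on $RL$ positions for an integer $R$. The *pilots* are the weights at $\lfloor\sqrt R\rfloor L$ consecutive positions of the ring.

## 3. Analysis

### 3.1. Main results and the $F$-function

Let $z,z'$ be independent standard Gaussians. Define
$$
f(\gamma)=I(w_1;\sqrt\gamma\,w_1+z),\qquad \psi(v)=I(z;y\,|\,z'),\quad y\sim Q(\cdot|\sqrt v\,z+\sqrt{\tau-v}\,z'),
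$$
and let ${\rm mmse}(\gamma)=2f'(\gamma)$. Put
$$
i_{\rm RS}=\inf_{\substack{a\ge1/T_w\\ b\ge0}}\ \sup_{\substack{\gamma\ge0\\0\le v\le\tau}}\Big\{f(\gamma)+\alpha\psi(v)-\tfrac12\ln(a+\gamma)-\tfrac\alpha2\ln(1+bv)+\tfrac12\langle\ln(a+b\lambda)\rangle\Big\}.\tag{1}
$$

**Theorem 1.** *Under the assumptions of section 2, $N^{-1}I(w;y)\to i_{\rm RS}$.*

For matched models, the prediction of [1] per weight is
$$
\mathop{\rm Extr}\Big\{f(\gamma)+\alpha\psi(v)-\tfrac12\gamma\chi_w-\tfrac\alpha2v\chi_u-F(\chi_w,\chi_u)\Big\}.
$$
Inserting the definition of $F$, setting $\Lambda_x=a$ and $\Lambda_y=1/b$, and eliminating $\chi_w$ and $\chi_u$ gives the bracket in (1). Theorem 1 also specifies which extremum is to be taken.

**Theorem 2.** *Assume in addition that the filter is bounded. Assume also that there is a number $\mathcal M$ such that*
$$
{\rm mmse}\big(\langle(a+b\lambda)^{-1}\rangle^{-1}-a\big)\to\mathcal M
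$$
*along every minimizing sequence $(a,b)$ in (1). Consider the ring with its pilots revealed. For every $\varepsilon>0$ and every sufficiently large $R$ there is $k$ such that, for all large $L$:*

1. *every estimator has mean square error per weight at least $\mathcal M-\varepsilon$;*
2. *at most $k$ rounds of the iteration in section 3.6 achieve error at most $\mathcal M+\varepsilon$.*

The hypothesis on $\mathcal M$ excludes coexistence of phases with different errors. A round consists of multiplication by a deterministic matrix, coordinatewise maps and addition of independent noise.

### 3.2. Reductions

The Fourier transform of the measure $\sum_l\|K_l\|_{\rm HS}^2\delta_{l/L}$ is the autocorrelation of $H$. By (A), this measure converges weakly to the spectral measure of $\mathsf H$, which has no atoms because $\mathbb E\mathsf H=0$. Hence the taps are uniformly small and their energy is tight on the scale $L$. It follows that $\Delta_\mu$ converges in law to $\mathcal N(0,\tau)$ outside $o(N)$ rows. These variables are uniformly sub-Gaussian.

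*Finite alphabets.* Quantize $y$ to $\bar y$ by a finite partition, and let $\bar Q$ and $\bar Q_0$ be the induced laws. Use $Q_0(\cdot|\bar y)$ as a reference law in the variational upper bound for conditional information. The information lost per output is then at most the average of
$$
D(Q(\cdot|\Delta)\|Q_0)-D(\bar Q(\cdot|\Delta)\|\bar Q_0).
$$
This remains true in the presence of side information. By (C), the bound converges to its average over $\mathcal N(0,\tau)$. That average also bounds the loss in $\psi(v)$ uniformly in $v$, and it tends to zero along refining partitions that generate the $\sigma$-field. We may therefore assume that the output alphabet $\mathcal Y$ is finite. Then $\psi\le\ln|\mathcal Y|$ and $\psi(0+)=0$.

*Bounded filters.* Truncate the moduli of the entries of $H$, take the Fejér mean of order $kL$, and rescale by a constant so as to preserve $\tau$. By Riemann sums, the local limit of the new response $\tilde H$ is the corresponding moving average of the truncated $\mathsf H$. This is a factor of $\mathsf H$, so it is weakly mixing, and it has the same symmetries. Thus $\tilde H$ is a bounded filter satisfying (A) with length $kL$. Moreover, $\limsup\|H-\tilde H\|_{L^2}$ can be made arbitrarily small.

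Generate the outputs of the two systems from the same weights and the same uniform variables. By (C), they disagree on a small expected fraction of the rows. Fano's inequality shows that their entropies per weight are close. Their conditional entropies given $w$ have the same limit.

Formula (1) is also stable under this approximation. The choice $(a,b)=(1/T_w,0)$ gives $i_{\rm RS}\le\alpha\ln|\mathcal Y|$. The choice $\gamma=v=0$ shows that the supremum in (1) is at least $\frac12\langle\ln(1+b\lambda/a)\rangle$. Hence $b/a$ may be restricted to a common bounded interval, where the dependence on $\rho$ is uniformly continuous. We may therefore assume that the filter is bounded.

*The ring.* Delete the outputs within distance $L$ of the multiples of $RL$, and those of the last incomplete block. What remains consists of independent copies of the ring, each with $O(L)$ outputs deleted. Each deleted output carries at most $\ln|\mathcal Y|$ nats. Only $O(\sqrt R\,L)$ outputs of a ring depend on its pilots. It thus suffices to treat the ring with revealed pilots, letting $L\to\infty$ and then $R\to\infty$.

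### 3.3. Scalar channels and the potential

A *site* $i$ consists of a position, on the ring or on $\mathbb Z$, and a *type* $c$, which is one of the $n+n'$ channels. Write $x=(w,Xw)=Zw$ for the vector of all site variables.

We enlarge the model. An input site of type $c$ has the local observation $\sqrt{s_c}\,w_i+z_i$. At an output site of type $c$, the output is retained with probability $t_c$ and is otherwise erased. The original model has $s=0$ and $t=1$. Define:

| type | law of $x$ | $\beta_c^0$ | $\gamma_c^0$ | $\phi_c(\gamma)$ |
|---|---|---|---|---|
| input | prior | $1/T_w$ | $0$ | $f(s_c+\gamma)$ |
| output | $\mathcal N(0,\tau)$ | $0$ | $1/\tau$ | $t_c\psi(1/\gamma)+\frac12\ln\gamma$ |

For $\gamma\ge\gamma_c^0$, the *scalar channel* consists of the local observation together with
$$
h=(\gamma-\gamma_c^0)x+\sqrt{\gamma-\gamma_c^0}\,z'.\tag{2}
$$
Let $\hat x$ be its posterior mean and $m_c(\gamma)$ its mean square error. The standard identities [21] give $\phi_c'=m_c/2$ and $m_c'=-\mathbb E[{\rm Var}(x|\text{data})^2]\le-m_c^2$. Hence
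$$
B_c(\gamma)=1/m_c(\gamma)-\gamma
$$
is continuous, nondecreasing and at least $\beta_c^0$. We extend these functions as constants for $\gamma<\gamma_c^0$.

For $\beta\ge\beta_c^0$, put
$$
U_c(\beta)=\sup_{\gamma\ge\gamma_c^0}\{\phi_c(\gamma)-\tfrac12\ln(\beta+\gamma)\}.
$$
This function is Lipschitz. The $\gamma$-derivative of the bracket has the sign of $\beta-B_c(\gamma)$. If $\beta=B_c(\gamma)$, the supremum is therefore attained at $\gamma$. If $\beta\ge B_c(\gamma)$, it may be restricted to arguments at least $\gamma$. Consequently,
$$
\beta\mapsto U_c(\beta)+\tfrac12\ln(\beta+\gamma)\ \text{ is nondecreasing on }[B_c(\gamma),\infty).\tag{3}
$$

A *profile* is a deterministic family $\beta_i\ge\beta_i^0$, bounded uniformly in $L$. We identify it with a diagonal matrix and set
$$
G=Z(Z^{\rm T}\beta Z)^{-1}Z^{\rm T},\qquad \gamma_i[\beta]=1/G_{ii}-\beta_i.
$$
The matrix $G$ is bounded and its diagonal is bounded away from zero. We have $\partial\gamma_i/\partial\beta_j=G_{ij}^2/G_{ii}^2$ for $j\ne i$, and the derivative is zero for $j=i$. Thus $\gamma[\beta]$ is monotone and $\ell^1$-Lipschitz in $\beta$, and $\gamma_i[\beta]\ge\gamma_i^0-o(1)$.

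The inverse in $G$ is a uniform limit of polynomials. This gives *locality*: for profiles in a fixed box and any $\epsilon>0$, there is $R_0$ such that $\gamma_i[\beta]$ is determined within $\epsilon$ by the profile within distance $R_0L$ of $i$. This comparison also holds between the line and any sufficiently large ring.

For a vector $\beta=(\beta_c)\ge\beta^0$, define the potential
$$
\Psi(\beta)=\sum_cU_c(\beta_c)+\tfrac12\mathbb E\ln\det\big(\beta_{\rm in}+\mathsf H(0)^*\beta_{\rm out}\mathsf H(0)\big),\qquad\Psi^*(s,t)=\inf_\beta\Psi(\beta).
$$
Let $\mathsf G_c$ be the derivative of the log-determinant in $\beta_c$. For the constant profile $\beta$ on the line, $\gamma_i[\beta]$ converges to $\gamma_c(\beta)=1/\mathbb E\mathsf G_c-\beta_c$.

**Lemma 1.**

*(a) Change the parameter of one type $c$, so that $\phi_c$ and $\Psi^*$ become $\tilde\phi_c$ and $\tilde\Psi^*$. For every $\beta$,*
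$$
\tilde\Psi^*\le\Psi(\beta)+\tilde\phi_c(\gamma_c(\beta))-\phi_c(\gamma_c(\beta)).
$$

*(b) At $s=0$ and $t=1$, every $\eta$-minimizer of $\Psi$ lies between two $O(\eta)$-minimizers that are constant on input types and constant on output types. In particular, $\Psi^*(0,1)=n\,i_{\rm RS}$.*

*Proof.* (a) Put $\gamma=\gamma_c(\beta)$ and replace $\beta_c$ by $\tilde\beta_c=\tilde B_c(\gamma)$. The site term changes by at most
$$
\tilde\phi_c(\gamma)-\phi_c(\gamma)-\tfrac12\ln\frac{\tilde\beta_c+\gamma}{\beta_c+\gamma}.
$$
The matrix in $\Psi$ changes by a matrix of rank one, so the determinant term changes by $\frac12\mathbb E\ln(1+(\tilde\beta_c-\beta_c)\mathsf G_c)$. By Jensen's inequality, this is at most the logarithmic term subtracted above.

(b) The mixed second derivatives of the log-determinant are nonpositive. Hence
$$
\Psi(\beta\vee\beta')+\Psi(\beta\wedge\beta')\le\Psi(\beta)+\Psi(\beta').
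$$
By (A), $\Psi$ is invariant under permutations of the input types and of the output types. Take the coordinatewise maximum and minimum over the orbit of the given minimizer. ∎

### 3.4. Delocalization

Regard $X$ as an operator on all sites, mapping inputs to outputs. A *word* is a product of a fixed number of factors $X$, $X^{\rm T}$, projections onto types, and multiplications by $e^{{\rm i}\omega u/L}$, where $u$ denotes position. Call an operator $W$ on the line *diffuse* if
$$
\lim_{\delta\to0}\limsup_{L\to\infty}\ \sup_j\ \sup_{|I|\le\delta L}\ \sum_{i\in I,\ i\ne j}|W_{ij}|^2=0,\tag{4}
$$
where $I$ ranges over intervals of positions. This property is preserved by linear combinations and by uniform limits in operator norm.

**Lemma 2.** *Every word is diffuse. So is the matrix $G$ of the profile $\bar\beta_c(u/L)$, for any fixed bounded monotone functions $\bar\beta_c\ge\beta_c^0$.*

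*Proof.* The block of a word between two types is a modulation times a convolution. The symbol $q$ of this convolution is a polynomial in the entries of finitely many $H(\theta+\omega/L)$ and their conjugates.

The Fourier transform of $\sum_{l\ne0}|\hat q_l|^2\delta_{l/L}$ is the autocovariance of $q$. By (A), this measure converges weakly to a measure without atoms. If the two types differ, changing the sign of one of them changes the sign of the limiting functional, so $\hat q_0\to0$. This proves (4) for words.

A monotone function is a uniform limit of step functions, and the inverse in $G$ is a uniform limit of polynomials. It remains to allow projections onto half-lines, with endpoints $u_0L$, as factors. We use induction on their number.

Write $W=W_1PW_2$, where $P$ is the rightmost such projection and $W_2$ has range at most $kL$. Let $\mathbf e_j$ be a coordinate vector. If $j$ is farther than $kL$ from the endpoint, then $PW_2\mathbf e_j$ equals $0$ or $W_2\mathbf e_j$, and induction applies.

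Otherwise, choose a trigonometric polynomial $\chi$ in $u/L$, bounded by 2, that is within $\eta$ of $P$ at distances between $\eta L$ and $2kL$ from the endpoint. Since $W_2$ is diffuse,
$$
W\mathbf e_j=W_1\chi W_2\mathbf e_j+c_jW_1\mathbf e_j+r_j,
$$
where $c_j$ is bounded and $\limsup_L\sup_j|r_j|\to0$ as $\eta\to0$. The first two terms contain fewer half-line projections. ∎

### 3.5. Gaussian cavity fields

Fix $R$ and let $S$ be the number of sites of the ring. All objects are sequences indexed by $L$, and all bounds are uniform in $L$. We pass to subsequences when convenient.

For a random field $V$, put $\|V\|^2=S^{-1}\sum_i\mathbb EV_i^2$. Write $V\approx V'$ if $S^{-1}\sum_i\mathbb E|V_i-V_i'|\to0$. Let $T$ be the shift of positions. A bounded deterministic field $\pi$ is *slow* if
$$
\lim_{\delta\to0}\limsup_L\max_{|l|\le\delta L}\|T^l\pi-\pi\|=0.
$$

Let $\mathcal A$ be the algebra of real matrices that are bounded in operator norm and can be approximated, in the norm $S^{-1/2}\|\cdot\|_{\rm HS}$, by finite linear combinations of periodic words with bounded coefficients. It contains the slow fields, by Fejér approximation, and the matrix $G$ of every slow profile. Its elements almost commute with short shifts in the same norm, so their diagonals are slow.

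Let $\mathcal A_0$ consist of the elements with zero diagonal. The off-diagonal entries of a word tend uniformly to zero by Lemma 2. Approximation therefore gives
$$
\sum_{i,j}A_{ij}^4=o(S)\qquad(A\in\mathcal A_0).\tag{5}
$$

We generate all randomness from independent standard Gaussian vectors $g_i$ of fixed dimension, one at each site. Weights and outputs are obtained by quantile transforms. The *smooth fields* form the smallest class that contains the slow fields and the components of $g$ and is closed under two operations:

- $V\mapsto A(V-\mathbb EV)$ with $A\in\mathcal A$;
- coordinatewise application, to finitely many fields, of a smooth function whose derivatives of every positive order are bounded.

By induction, a smooth field has bounded means and a Jacobian that is bounded in operator norm. Its coordinates are thus uniformly sub-Gaussian, and its covariance matrix is bounded by the Poincaré inequality. The latter bound gives, again by induction, that $\|T^lV(g)-V(T^lg)\|$ is small when $|l|/L$ is small. Hence $\mathbb EV$ is slow.

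We use two standard Gaussian facts [22]. Put $g^\xi=\xi g+\sqrt{1-\xi^2}\,g'$, where $g'$ is an independent copy of $g$. For centred functions $V_a$ of $g$, put
$$
\mathcal K_{ab}=\int_0^1\nabla V_a(g)\cdot(\nabla V_b)(g^\xi)\,d\xi.
$$
If $V^{\rm G}$ is the centred Gaussian vector with the covariance of $V$, then
$$
\mathbb EV_aV_b=\mathbb E\mathcal K_{ab},\qquad|\mathbb E\varphi(V)-\mathbb E\varphi(V^{\rm G})|\le\tfrac12\sum_{a,b}\|\partial_a\partial_b\varphi\|_\infty\,\mathbb E|\mathcal K_{ab}-\mathbb E\mathcal K_{ab}|.\tag{6}
$$
A smooth field evaluated at $g^\xi$ is a smooth field of $(g,g')$.

A *reduced product* is a matrix $W=A_0D_1A_1\cdots D_kA_k$ with $k\ge0$, where each $A_a\in\mathcal A_0$ and each $D_a$ is the diagonal matrix of a bounded, centred, smooth field. The $D_a$ may be dependent.

**Lemma 3.** *Every reduced product satisfies $\mathbb E\sum_{i,j}W_{ij}^4=o(S)$. In particular, ${\rm diag}\,W\approx0$.*

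*Proof.* We use induction on $k$. The case $k=0$ is (5).

The sum $\Phi=\sum_{i,j}W_{ij}^4$ is a homogeneous polynomial of degree $4k$ in the vector $d$ of all entries of the $D_a$. This vector is centred and has a bounded Jacobian. Euler's identity and the covariance formula in (6) give
$$
4k\,\mathbb E\Phi=\mathbb E[d\cdot\nabla\Phi(d)]\le C\,\mathbb E\|\nabla^2\Phi\|_{\rm tr}.
$$
We bound the two parts of the Hessian. Let $\circ$ denote the entrywise product, and recall that $\|A\circ A'\|_{\rm op}\le\|A\|_{\rm op}\|A'\|_{\rm op}$. Write $W=Y_aD_aY_a'$.

The first part, $12\sum W_{ij}^2\,\nabla W_{ij}\nabla W_{ij}^{\rm T}$, is positive semidefinite. Its trace is
$$
12\sum_a\sum_{i,j,l}W_{ij}^2(Y_a)_{il}^2(Y_a')_{lj}^2\le C\sqrt S\sum_a\|Y_a^{\circ2}\|_{\rm HS}.
$$

The second part is $4\sum W_{ij}^3\nabla^2W_{ij}$. Its diagonal blocks vanish. For $a<b$, write $W=Y_aD_aY_{ab}D_bY_b'$. The $(a,b)$ block is
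$$
4\,Y_{ab}\circ\big(Y_a^{\rm T}W^{\circ3}Y_b'^{\rm T}\big).
$$
The matrix in parentheses is bounded. By Cauchy–Schwarz, the trace norm of the block is at most $CS^{3/4}\|Y_{ab}^{\circ2}\|_{\rm HS}^{1/2}$.

The matrices $Y_a$ and $Y_{ab}$ are shorter reduced products, so both bounds have expectation $o(S)$. ∎

Let $\mathcal J$ be the span of the products $D_1A_1\cdots D_kA_kD$ with $k\ge0$. Here the $D_a$ and $A_a$ are as above, and $D$ is the diagonal matrix of a bounded smooth field that need not be centred.

A centred smooth field is an *error field* if its Jacobian with respect to each component of $g$ belongs to $\mathcal J$. It is a *cavity field* if these Jacobians belong to the span of $\mathcal A_0\mathcal J$. We use the same names for limits of such fields in the seminorm $\limsup_L\|\cdot\|$. Both classes are linear spaces and are stable under multiplication by slow fields.

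**Lemma 4.**

*(a) If $e,e'$ are error fields and $A,A'\in\mathcal A_0$, then $Ae$ is a cavity field and*
$$
\mathbb E(Ae)_i(A'e')_i\approx\sum_jA_{ij}A'_{ij}\,\mathbb Ee_je_j'.
$$

*(b) Let $r$ be a finite tuple of cavity fields. On average over $i$, the law of $(r_i,g_i)$ approaches, in quadratic Wasserstein distance, the law in which $r_i$ is centred Gaussian with the same covariance and is independent of $g_i$.*

*(c) Suppose also that ${\rm Cov}(r_i)\approx\Sigma(\pi_i)$, where $\pi$ is a tuple of slow fields with values in a compact set and $\Sigma$ is continuous. Let $\varphi(\pi,r,g)$ have at most linear growth. For each value of $\pi$, take $r\sim\mathcal N(0,\Sigma(\pi))$ independent of $g$. Suppose that $\varphi$ is then almost surely continuous at $(\pi,r,g)$, with $\mathbb E\varphi=0$ and $\mathbb E\varphi r=0$. Then $\varphi(\pi_i,r_i,g_i)$ is an error field.*

*Proof.* Statements (a) and (b) pass to limits, so we prove them for smooth fields. We claim that, for $J,J'\in\mathcal J$,
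$$
{\rm diag}(AJJ'^{\rm T}A'^{\rm T})\approx{\rm diag}\big(A\,[\mathbb E\,{\rm diag}(JJ'^{\rm T})]\,A'^{\rm T}\big).\tag{7}
$$
Take generators $J$ and $J'$ of lengths $k$ and $k'$. Split the diagonal factor in the middle of $AJJ'^{\rm T}A'^{\rm T}$ into its slow mean $\pi$ and its centred part. The centred part gives a reduced product, which may be discarded by Lemma 3. There are three cases.

- If $k=k'=0$, this proves (7).
- If $k,k'\ge1$, split $A_k\pi A_{k'}'^{\rm T}$ into its off-diagonal and diagonal parts. The former again gives a reduced product. The latter gives an expression of the original form with lengths $k-1$ and $k'-1$. The same discarded terms contribute negligibly to ${\rm diag}(JJ'^{\rm T})$, so induction applies.
- If exactly one length is zero, the same splitting leaves only reduced products, possibly multiplied at an end by a bounded diagonal matrix. Both sides of (7) are then negligible.

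This proves (7). Statement (a) follows from (7) and the covariance formula in (6).

For (b), equation (7) shows that the kernels $\mathcal K$ between components of $r_i$ are asymptotically deterministic. The kernels between $r_i$ and $g_i$ are diagonal entries of Jacobians, and they vanish by Lemma 3. Now use (6) and the uniform sub-Gaussian bounds.

For (c), pass to a subsequence on which the empirical law of $\pi$ converges. By (b), the law of $(\pi_i,r_i,g_i)$ at a uniform site converges with second moments. Choose a smooth compactly supported $\tilde\varphi$ within $\eta$ of $\varphi$ in $L^2$ of the limit law. By the chain rule,
$$
\tilde\varphi(\pi_i,r_i,g_i)-\mathbb E\tilde\varphi(\pi_i,r_i,g_i)-\mathbb E[\nabla_r\tilde\varphi(\pi_i,r_i,g_i)]\cdot r_i
$$
is an error field. This holds first for smooth $r$ and then for limits.

By Gaussian integration by parts, the subtracted terms asymptotically form the projection of $\tilde\varphi$ onto affine functions of $r$, conditionally on $\pi$. The corresponding projection of $\varphi$ is zero. The displayed field is therefore within $2\eta+o(1)$ of $\varphi(\pi_i,r_i,g_i)$. ∎

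In particular, $w$, extended by zero to the output sites, is an error field. Hence $\Delta=Xw$ is a cavity field.

### 3.6. The Thouless–Anderson–Palmer iteration

Call a slow profile $\beta$ *attainable* if a bounded number of rounds of the operations below produces, from the data, a message
$$
\sigma=(\beta-\beta^0)x+\nu.
$$
Here $\nu$ is required to be an error field with $\mathbb E\nu_i^2\approx\beta_i-\beta_i^0$ and $\mathbb E\nu_iw_i\approx0$. The message $\sigma=0$ attains $\beta^0$.

Given $\sigma$, the next message $\sigma'$ is defined by
$$
h_i=\frac{(G\sigma)_i}{G_{ii}}-\sigma_i,\qquad\sigma_i'=\frac{\hat x_i}{m_c(\gamma_i)}-h_i.\tag{8}
$$
Here $c$ is the type of $i$, $\gamma_i=\gamma_i[\beta]$, and $\hat x_i$ is the scalar posterior mean evaluated at $h_i$ and the local observation.

**Lemma 5.** *Let $\beta$ be attainable.*

*(a) On average over $i$, the joint law of $x_i$, $h_i$ and the local observation approaches that of the scalar channel with parameter $\gamma_i[\beta]$. The profile $B_c(\gamma_i[\beta])$ is attainable.*

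*(b) Every slow profile between $\beta^0$ and $\beta$ is attainable. On an arc where $x$ is known, the profile can be replaced by any constant vector at least $\beta^0$.*

*Proof.* (a) The error field $e=\sigma-\beta x=\nu-w/T_w$ satisfies $\mathbb Ee_i^2\approx\beta_i$, and $\mathbb Ee_iw_i\approx-1$ on inputs. Since $G\beta x=x$,
$$
h_i=\gamma_ix_i+\zeta_i,\qquad\zeta_i=G_{ii}^{-1}\sum_{j\ne i}G_{ij}e_j.
$$
By Lemma 4(a) and $G\beta G=G$, the field $\zeta$ is a cavity field with $\mathbb E\zeta_i^2\approx\gamma_i$. At an output site,
$$
\mathbb E\zeta_i\Delta_i\approx-G_{ii}^{-1}\sum_jG_{ij}X_{ij}=-1.
$$
Lemma 4(b) now gives (2) for both kinds of site.

Write $m=m_c(\gamma)$. The new error is
$$
e'=\sigma'-B_c(\gamma)x=(\hat x-x)/m-\zeta.
$$
In the scalar channel, $\hat x-x$ is orthogonal to $h$, and $\mathbb E(\hat x-x)x=-m$. It follows that
$$
\mathbb Ee'=0,\qquad\mathbb Ee'\zeta=0,\qquad\mathbb Ee'^2=B_c(\gamma).
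$$
Also $\mathbb Ee'x$ equals $-1$ on inputs and $0$ on outputs.

The posterior mean is continuous in $(h,\gamma)$. It has linear growth, because it is the derivative of a convex log-partition function of quadratic growth. Output letters of zero limiting probability may be assigned the value $\hat x=0$. Together with (C), this verifies the hypotheses of Lemma 4(c) for $r=(\zeta,\Delta)$. Thus $e'$ is an error field with the required moments.

(b) To lower $\beta$ to $\tilde\beta$, use
$$
\kappa\sigma+\sqrt{(1-\kappa)(\tilde\beta-\beta^0)}\,z,\qquad\kappa=\frac{\tilde\beta-\beta^0}{\beta-\beta^0},
$$
with fresh Gaussian noise $z$ and $0/0=0$. Adding $\eta$ to the denominator makes $\kappa$ slow, and the resulting fields converge as $\eta\to0$. The moments are as required. Where $x$ is known, use $(\tilde\beta-\beta^0)x+\sqrt{\tilde\beta-\beta^0}\,z$. ∎

### 3.7. Propagation of the front

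**Lemma 6.** *Fix $(s,t)$ and $\eta>0$. There are a compact box and a number $R_1$ with the following property. For $R\ge R_1$, every subsequence of values of $L$ has a further subsequence along which a constant profile $\beta$ in the box, with $\Psi(\beta)\le\Psi^*+\eta$, is attainable.*

*Proof.* Choose $\beta^*$ with $\Psi(\beta^*)\le\Psi^*+\eta/3$, and work in the box $[\beta^0,\beta^*]$. Let $\epsilon>0$. Constants $C$ below do not depend on $\epsilon$.

*Step 1: a recursion on the line.* Keep the profile equal to $\beta^*$ at positions $u\le0$. At positive positions, start from $\beta^0$ and iterate
$$
\beta_i^{(k+1)}=\min\{\beta_c^*,\ B_c(\gamma_i[\beta^{(k)}]-\epsilon)\}.\tag{9}
$$
By monotonicity and translation invariance, these profiles are nondecreasing in $k$ and nonincreasing in position.

Choose $R_0$ by locality. For large $R$, the pilots determine $x$ on an arc, which we label $(-R_0L,0]$. Restrict $\beta^{(k)}$ to $(-R_0L,(R-R_0)L]$ and regard it as a slow profile on the ring. Within distance $R_0L$ of any positive position in this interval, its periodic extension dominates the line profile. Hence the value of $\gamma_i$ on the ring is at least its value on the line minus $\epsilon$. By Lemma 5, all these restrictions are attainable.

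By Helly's theorem, along a subsequence $\beta_c^{(k)}(\lfloor uL\rfloor)$ converges for every $k$ and every real $u$. The limits increase with $k$ to nonincreasing functions $\bar\beta_c(u)$. Put $\beta^\infty=\bar\beta(+\infty)$. Taking $k$ large and using Lemma 5(b), we attain constant profiles arbitrarily close to $\beta^\infty$. It remains to prove
$$
\Psi(\beta^\infty)\le\Psi(\beta^*)+C\epsilon.\tag{10}
$$

*Step 2: shifting the profile.* Let $\beta=\bar\beta(\cdot/L)$ on the line, with associated $G$ and $\gamma_i$. Let $\tilde\beta$ be its image under (9). Locality and the $\ell^1$-Lipschitz property allow us to pass to the limit in (9). This gives
$$
\sum_{i\in I}|\tilde\beta_i-\beta_i|=o(L)\tag{11}
$$
on every window $I=[0,u_1L]$ with $u_1$ fixed.

Shift $\beta$ to the right by $l=\lfloor\delta L\rfloor$ to obtain $\beta'$, and put $d=\beta'-\beta\ge0$. Then $d$ vanishes at nonpositive positions. For each type, $d$ is a nonnegative combination of indicators of intervals of length $l$, with bounded total weight. In particular, $\sum_id_i\le Cl$. Consider
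$$
\mathcal D={\rm tr}\big[\ln(Z^{\rm T}\beta'Z)-\ln(Z^{\rm T}\beta Z)\big]=\ln\det(1+d^{1/2}Gd^{1/2}).
$$
The difference is of trace class, and its two terms are translates of each other. Its trace therefore telescopes:
$$
\mathcal D=l\,[\mathcal L(\beta^*)-\mathcal L(\beta^\infty)],\qquad\mathcal L(\beta)=\int_0^{2\pi}\ln\det(\beta_{\rm in}+H^*\beta_{\rm out}H)\frac{d\theta}{2\pi}.\tag{12}
$$

*Step 3: a lower bound for $\mathcal D$.* Interpolate linearly between $1+d^{1/2}Gd^{1/2}$ and its diagonal. Every matrix on this segment is at least the identity, and the first derivative of the log-determinant vanishes at the diagonal end. Hence
$$
\mathcal D\ge\sum_i\ln(1+d_iG_{ii})-\tfrac12\sum_{i\ne j}d_id_jG_{ij}^2.\tag{13}
$$
By Lemma 2 and the form of $d$, the last sum divided by $l$ tends to zero as $L\to\infty$ and then $\delta\to0$.

Next, $1+d_iG_{ii}=(\beta_i'+\gamma_i)/(\beta_i+\gamma_i)$. Apply (3) with $\gamma=\max(\gamma_i-\epsilon,\gamma_c^0)$. The function in (3) is Lipschitz on the box and nondecreasing on $[\tilde\beta_i,\beta_c^*]$. Therefore
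$$
\tfrac12\ln(1+d_iG_{ii})\ge U_c(\beta_i)-U_c(\beta_i')-C\epsilon d_i-C\min\{d_i,|\tilde\beta_i-\beta_i|\}.
$$
The differences of $U_c$ sum to $l\sum_c[U_c(\beta_c^\infty)-U_c(\beta_c^*)]$. The last terms sum to $o(L)$. Indeed, (11) applies on each window, and the sum of $d_i$ beyond $u_1L$ is at most $Cl\,|\bar\beta(u_1-\delta)-\beta^\infty|$.

Combine these bounds with (12) and (13), divide by $l$, and let $L\to\infty$ and then $\delta\to0$. This proves (10). Finally choose $\epsilon$ so that $C\epsilon\le\eta/3$. ∎

### 3.8. Proofs of the theorems

Let $\mathcal I(s,t)$ be the mutual information between $w$ and all local observations on the ring, conditional on the pilots and divided by $RL$. From now on, $o(1)$ refers to the limit $L\to\infty$ followed by $R\to\infty$.

*Proof of Theorem 1.* We have
$$
\partial_{s_c}\mathcal I=\frac1{2RL}\sum_{i\text{ of type }c}\mathbb E\,{\rm Var}(w_i|\text{data}),\qquad\partial_{t_c}\mathcal I=\frac1{RL}\sum_{i\text{ of type }c}I(\Delta_i;y_i|\text{other data}).
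$$
Both derivatives are bounded and decrease when more data are given. Thus $\mathcal I$ is concave in each parameter.

Let $\vartheta$ be one of the parameters $s_c$ or $t_c$, with $t_c<1$ in the latter case. If a constant profile $\beta$ is attainable, we claim that
$$
\partial_\vartheta\mathcal I\le(\partial_\vartheta\phi_c)(\gamma_c(\beta))+o(1).\tag{14}
$$
For $\vartheta=s_c$, use the estimator $\hat x_i$ and Lemma 5(a).

For $\vartheta=t_c$, condition on the erasure of site $i$. This does not change the joint law of $\Delta_i$, $y_i$ and the other data. On this event, $h_i$ is a function of the other data and of independent noise. By Lemma 4(b), the limiting law of $(\Delta_i,h_i)$ is unchanged. For any continuous predictor $q(y|h)$ bounded away from zero, the entropy of $y_i$ given the other data is at most $-\mathbb E\ln q(y_i|h_i)$. Pass to the limit, optimize $q$, and subtract the entropy of $y_i$ given $\Delta_i$. The result is $\psi(1/\gamma_c(\beta))+o(1)$, which proves (14).

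In both cases locality compares the ring with the line, uniformly on compact boxes of $\beta$.

Fix a step $\kappa>0$, suppose $\vartheta\ge\kappa$, and take $\beta$ from Lemma 6 with $\eta=\kappa^2$. The function $\phi_c$ is concave in $\vartheta$. Combining this with the concavity of $\mathcal I$, inequality (14) and Lemma 1(a), we obtain
$$
\mathcal I(\vartheta+\kappa)-\mathcal I(\vartheta)\le\Psi^*(\vartheta)-\Psi^*(\vartheta-\kappa)+\kappa^2+o(1).
$$
This inequality involves neither $\beta$ nor the subsequence, so it holds along the full sequence.

Sum over a grid, one parameter at a time. The first step in each parameter costs $O(\kappa)$, and $\Psi^*$ is nondecreasing. Letting $\kappa\to0$ gives, whenever $(s,t)\le(s',t')$,
$$
\mathcal I(s',t')-\mathcal I(s,t)\le\Psi^*(s',t')-\Psi^*(s,t)+o(1).\tag{15}
$$

At one end, $\mathcal I(0,0)=0\le\Psi^*(0,0)$. Hence (15) gives $\mathcal I(s,1)\le\Psi^*(s,1)+o(1)$.

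At the other end, let all $s_c'$ equal a large number $\Lambda$. Then $\mathcal I(s',1)\ge nf(\Lambda)-o(1)$. Evaluate $\Psi$ at $\beta_{\rm in}=\Lambda$ and $\beta_{\rm out}=\sqrt\Lambda$.

- Since ${\rm mmse}(\gamma)\le1/\gamma$, each input term equals $f(\Lambda)-\frac12\ln\Lambda$.
- Each output term tends to zero as $\Lambda\to\infty$, because $\psi$ is bounded and $\psi(0+)=0$.
- The determinant term exceeds $\frac n2\ln\Lambda$ by $O(\Lambda^{-1/2})$.

Thus $\limsup_{\Lambda\to\infty}[\Psi^*(s',1)-nf(\Lambda)]\le0$. Inequality (15) now gives the reverse bound, so
$$
\mathcal I(s,1)=\Psi^*(s,1)+o(1)\qquad\text{for every }s.\tag{16}
$$
Theorem 1 follows from Lemma 1(b) and section 3.2. ∎

*Proof of Theorem 2.* The quantization bound in section 3.2 is uniform in $s$ and $\beta$. Hence (16) holds for every channel satisfying (C). For a sufficiently fine quantization, a near-minimizer of the quantized potential is also a near-minimizer of the original one.

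By Lemma 1(b) and the monotonicity of $\gamma_c$, every minimizing sequence of vectors $\beta$ satisfies ${\rm mmse}(\gamma_c(\beta))\to\mathcal M$ for all input types. Lemmas 5 and 6 therefore give statement 2 along a further subsequence of every subsequence. If no single $k$ worked for all large $L$, we could choose a sequence requiring more and more rounds, which is a contradiction.

For statement 1, set $s_c=\kappa$ for one input type and keep the other $s$ parameters zero. Let $\beta$ be a $\kappa^2$-minimizer for this model. Concavity, (16) and Lemma 1(a) give
$$
2\,\partial_{s_c}\mathcal I(0,1)\ge{\rm mmse}(\kappa+\gamma_c(\beta))-2\kappa-o(1).
$$
The side observation changes $\Psi$ by at most $\kappa T_w/2$. So these $\beta$ form a minimizing sequence for the original model as $\kappa\to0$, and the right-hand side tends to $\mathcal M$. The left-hand side is the minimum mean square error for type $c$. ∎

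## 4. Examples

### 4.1. Filters with independent taps

Let the entries of $\sqrt L\,K_l$, for $1\le l\le L$, be i.i.d. with mean zero and variance one, and let the other taps vanish. Take two independent uniform frequencies. By the Lindeberg theorem, the responses around them converge jointly to two independent copies of a process $\mathsf H$. Its entries are independent circular Gaussian processes with covariance
$$
\int_0^1e^{{\rm i}(\omega-\omega')u}\,du.\tag{17}
$$
The independence of the two copies implies that averages of bounded continuous test functions over $\theta$ converge in probability. The second moment converges by the law of large numbers.

A Gaussian process whose spectral measure has no atoms is weakly mixing [23]. Thus every subsequence has a further subsequence on which (A) holds almost surely. Theorem 1 therefore holds in probability, with $\rho$ the mean eigenvalue law of a complex Wishart matrix of fixed size. For $n=n'=1$, this is $\rho(d\lambda)=e^{-\lambda}d\lambda$.

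Other spectra are obtained by applying a bounded monotone function to the singular values of $H(\theta)$. The new limit is a factor of $\mathsf H$ with the same symmetries. This realizes, for every rational $\alpha$, every compactly supported $\rho\ne\delta_0$ on $[0,\infty)$ with $\rho(\{0\})\ge1-\alpha$. In particular, it realizes the spectrum $(1-\alpha)\delta_0+\alpha\delta_1$ of the orthogonal patterns studied in [1].

### 4.2. An explicit filter

Let $P$ be an odd prime, $\chi$ the Legendre symbol modulo $P$, and $L=\lfloor P/\ln P\rfloor$. Take $n=n'=1$ and
$$
K_l=\chi(l)/\sqrt L\qquad(1\le l\le L).
$$
We verify (A) by the classical moment method for character sums.

A product of $r$ shifted responses and their conjugates is a trigonometric polynomial of degree less than $P$ when $P$ is large. Its integral therefore equals its average over $\theta=2\pi k/P$. The Gauss sum formula gives
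$$
H\Big(\frac{2\pi k}P+\frac\omega L\Big)=\sum_{j\bmod P}\chi(k+j)\,\kappa_\omega(j),\qquad\kappa_\omega(j)=\frac{\epsilon_P}{\sqrt{PL}}\sum_{l=1}^Le^{{\rm i}l(\omega/L-2\pi j/P)},
$$
where $|\epsilon_P|=1$. We have $\|\kappa_\omega\|_\infty\le\sqrt{L/P}$ and $\|\kappa_\omega\|_1=O(\ln^{3/2}P)$.

By Weil's bound [24], the average of $\prod_{a=1}^r\chi(k+j_a)$ over $k$ differs by $O(r/\sqrt P)$ from the corresponding moment of independent signs. We may thus replace the values of $\chi$ by independent signs in every moment. The coefficients are uniformly small, so the limit is Gaussian. Parseval's identity gives the covariance (17) and zero pseudo-covariance.

Theorem 1 therefore holds for this matrix, which contains no randomness, with $\rho(d\lambda)=e^{-\lambda}d\lambda$.

### 4.3. Gaussian linear vector channel

Take $n=n'=1$ and $y=\Delta+\sigma_0z$, so that $\psi(v)=\frac12\ln(1+v/\sigma_0^2)$. For $b>\sigma_0^{-2}$, the supremum in (1) has $v=0$ and increases with $b$. For $b<\sigma_0^{-2}$, it has $v=\tau$ and is nonincreasing in $b$, because Jensen's inequality gives
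$$
\Big\langle\frac\lambda{a+b\lambda}\Big\rangle\le\frac\tau{1+b\tau}.
$$
Hence $b=\sigma_0^{-2}$ is optimal. For the independent-tap and Legendre filters, the information rate converges to
$$
\inf_{a\ge1/T_w}\sup_{\gamma\ge0}\Big\{f(\gamma)+\frac12\int_0^\infty e^{-\lambda}\ln\frac{a+\lambda/\sigma_0^2}{a+\gamma}\,d\lambda\Big\}.
$$
This is the $G$-function formula of [2]. It gives the exact limiting rate of any centred finite real constellation over these long intersymbol-interference channels.

## 5. Summary

We have proved the Bayes-optimal $F$-function formula for deterministic convolutions satisfying (A), for centred sub-Gaussian priors and channels satisfying (C), across first-order transitions. For bounded filters and away from coexistence, a vanishing fraction of pilots lets message passing attain the optimal error even when the replica equations have metastable solutions.

The front needs room to move, so the condition $L=o(N)$ is essential to the proof. The results do not cover Fourier sampling with independently chosen rows, Haar matrices themselves, or mismatched recognition models. It also remains open whether the weak mixing condition can be relaxed to include purely dispersive filters.
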